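# The mirror descent multi-gradient has exponentially small bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic multi-objective optimization (SMOO) is hampered by bias, because the common descent direction depends nonlinearly on the gradients. The Multi-gradient Stochastic Mirror Descent (MSMD) method of Yang et al. estimates this direction by $S$ single-sample steps, and its analysis bounds the bias by $O(S^{-1/4})$. We ask how large the bias really is. For bounded stochastic gradients and regular Jacobians, we prove that it is at most $e^{-\Omega(\sqrt S)}$ with the original fixed step size, and at most $e^{-\Omega(S)}$ with a small constant step size. The mean squared error remains $O(1/S)$. When there are at least as many variables as objectives, almost every Jacobian is regular and the result is optimal in two senses. No estimator has bias below $e^{-O(S)}$ throughout a neighborhood of a regular Jacobian with two or more active objectives, and none has superpolynomially small bias throughout a neighborhood of an irregular one. We deduce that, on regular Pareto fronts, $O(\ln K)$ inner steps suffice for $K$ outer steps, and that MSMD retains a Pareto optimal trade-off for an exponentially long time.

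## 1 Introduction

Multi-objective optimization (MOO) seeks points at which no objective can be improved without harming another. The multi-gradient method of Fliege and Svaiter [2] approaches such points by moving against the shortest convex combination of the gradients. This direction decreases every objective and vanishes on the whole Pareto set, so different initial points can lead to different trade-offs.

In SMOO only unbiased samples of the gradients are available, and the direction computed from them is biased. The stochastic multi-gradient (SMG) method of Liu and Vicente [3] controls the bias with growing batches. Later methods average the weights [4], track the gradients [5], use several independent samples [6, 7], or combine entropic weights with momentum [10]. The squared norm of the bias is now a standard performance measure, called the conflict-avoidant direction distance [7, 8]. For a direction computed from $S$ fresh samples, Hölder continuity gives bias $O(S^{-1/4})$ [7]. Huang and Chen [8] recently proved Lipschitz continuity under a nondegeneracy condition, which yields $O(S^{-1/2})$. Among general statistical remedies, jackknife corrections of fixed order improve the power of $S$ [11], while multilevel randomization removes bias by using an unbounded random number of samples [12].

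Yang, Tang, Lv, He and Yang [1] took a different route. Their MSMD method writes the direction subproblem as a saddle point problem that is linear in the Jacobian. It solves this problem by stochastic mirror descent [19] with entropic weights and returns a tail average. They bound the mean squared error by $O(S^{-1/2})$, but do not study the bias separately. One would expect a bias proportional to the inner step size $\gamma$, as is usual in nonlinear stochastic approximation [13, 14]. This leads to our question: *how biased is the MSMD direction?*

We show that the bias has no term of order $\gamma$, nor of any higher order. First, at a regular Jacobian and for every sufficiently small constant step, the mean of the inner iterate converges geometrically to the exact saddle point, although the iterate itself keeps fluctuating. Second, for $n\ge m$, where $n$ and $m$ count the variables and objectives, the regular Jacobians are exactly those near which any estimator can have exponentially small bias. MSMD achieves this without knowing the active objectives. Third, we derive consequences for the outer iteration. Finally, we show that the fixed step, the entropy and the tail average are each necessary. In particular, the two inner step size rules of [1], which receive the same rate there, have very different biases. Table 1 collects these results.

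**Table 1.** Bias at regular Jacobians.

| Estimator | Bias | Result |
|---|---|---|
| MSMD, $\gamma=\theta/\sqrt S$ | at most $e^{-\Omega(\sqrt S)}$ | Corollary 4.1 |
| MSMD, small constant $\gamma$ | at most $e^{-\Omega(S)}$ | Corollary 4.1 |
| Best estimator, two or more active objectives | $e^{-\Theta(S)}$, locally uniformly | Theorem 4.2 |
| SMG | can be $\Omega(1/S)$ | Section 6.1 |
| MSMD, $\gamma_s=\theta/\sqrt{s+1}$ | can be $\Theta(1/S)$ | Proposition 6.1 |
| MSMD with Euclidean weight updates | can be $\Omega(\gamma)$ | Section 6.3 |
| MSMD with the full average | can be $\Omega(1/(\gamma S))$ | Section 6.3 |

Several earlier ideas enter the proofs. Telescoping the logarithms of the weights is Volterra's averaging principle for population dynamics [16], which Bravo and Mertikopoulos [17] used for time averages in noisy games. The closest results in optimization concern least squares: unconstrained constant-step SGD has an exact stationary mean [13], and constant-step dual averaging is consistent under constraints [15]. Our contraction argument uses a Lyapunov weight in the manner of Steinsaltz [18]. Our lower bounds use the classical link between bias and polynomial approximation; see [11].

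Section 2 fixes notation and recalls MSMD. Section 3 gives the identity behind our results, and Section 4 proves them. Section 5 treats preferences, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta^m$ for the standard simplex, $e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.

### 2.1 Deterministic multi-objective optimization

Consider minimizing $F=(f_1,\dots,f_m)$ over $\mathbb R^n$, with $m\ge2$. The Jacobian $\nabla F(x)\in\mathbb R^{n\times m}$ has the gradients as its columns.

For $G=(g_1,\dots,g_m)$, let $p=p(G)$ be the point of least norm in $\{G\lambda:\lambda\in\Delta^m\}$. The multi-gradient direction is $d^*=d(G)=-p$. We abbreviate $d(\nabla F(x))$ to $d(x)$, and call $x$ Pareto stationary if $d(x)=0$. Among convex combinations of the columns, $p$ is characterized by
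$$\rho_i:=\langle g_i-p,p\rangle\ge0\qquad(i\in[m]).$$
In particular,
$$G^Td^*=-\|p\|^2\mathbf 1-\rho. \tag{1}$$
Let $I=\{i:\rho_i=0\}$ be the active set and $J=[m]\setminus I$. Every optimal weight vector $\lambda^*$ is supported in $I$, since $\langle\lambda^*,\rho\rangle=0$.

### 2.2 Stochastic multi-objective optimization

At a fixed point $x$ we observe i.i.d. matrices $H_s=(h_{s,1},\dots,h_{s,m})$ with mean $G=\nabla F(x)$. An *$S$-sample estimator* $\hat d$ is an integrable function of $H_0,\dots,H_{S-1}$ and an independent random seed. Its bias is $\|\mathbb E\hat d-d(G)\|$.

### 2.3 Stochastic mirror descent method

MSMD solves $\min_d\max_{\lambda\in\Delta^m}\langle G\lambda,d\rangle+\frac12\|d\|^2$. At each outer iteration it starts from $d_0=0$ and $\lambda_0=\mathbf 1/m$, and computes
$$d_{s+1}=(1-\gamma)d_s-\gamma H_s\lambda_s,\qquad
\lambda_{s+1,i}=\frac{\lambda_{s,i}e^{\gamma\langle h_{s,i},d_s\rangle}}{\sum_j\lambda_{s,j}e^{\gamma\langle h_{s,j},d_s\rangle}}. \tag{2}$$
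For a fixed $r\in(0,1)$, it returns
$$\bar d=\frac1N\sum_{s=P}^Sd_s,\qquad P=\lceil rS\rceil,\quad N=S-P+1\ge(1-r)S.$$
The outer update is $x_{k+1}=x_k+\alpha\bar d_k$.

In [1], $d_{s+1}$ is also projected onto the ball of radius $C_f$. Under Assumption 3.1 below and $\gamma\le1$, the iteration never leaves that ball, so (2) is the same algorithm. We write $z_s=(d_s,\lambda_s)$ and $z_{s+1}=T_{H_s}(z_s)$, and continue the sequence beyond $S$ for the analysis.

## 3 Our Approach

We use the bounded gradient assumption of [8], which is stronger than the second moment assumption of [1].

**Assumption 3.1.** For some $C_f\ge1$, almost surely $\|h_{s,i}\|\le C_f$ for all $i\in[m]$.

Let $Y$ be the space of vectors in $\mathbb R^m$ that are supported in $I$ and sum to zero.

**Definition 3.1.** Let $0<\delta\le1$. The matrix $G$ is *$\delta$-regular* if

(a) $\|Gv\|\ge\delta\|v\|$ for all $v\in Y$, so that $\lambda^*$ is unique;

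(b) $\lambda_i^*\ge\delta$ for $i\in I$, and $\rho_j\ge\delta$ for $j\in J$.

It is *regular* if it is $\delta$-regular for some $\delta$.

Thus regularity means affine independence of the active gradients together with strict complementarity. The least-norm point of the affine hull of the active columns, its weights and the slacks all vary continuously with $G$. Hence all matrices near a regular one have the same active set and are $\delta$-regular for a common $\delta$.

If $n\ge m$, almost every $G$ is regular. Indeed, suppose that $G$ is irregular and has linearly independent columns. Then $p\neq0$, and some $g_j$ outside the support of $\lambda^*$ satisfies $\langle g_j-p,p\rangle=0$. For each possible support, this confines $g_j$ to a hyperplane determined by the other columns.

From here through Theorem 4.1, Assumption 3.1 holds and $G$ is $\delta$-regular. The letters $c,C$ denote positive constants that may change between occurrences, with $C$ and $1/c$ bounded by fixed polynomials in $m$, $C_f$ and $1/\delta$. They do not otherwise depend on $G$, $n$ or the noise distribution.

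For a vector $v$ summing to zero, set $\tilde v=v-\sum_{j\in J}v_j(e_j-\lambda^*)\in Y$. Then $Gv=G\tilde v+\sum_{j\in J}v_j(g_j-p)$, and Definition 3.1(a) gives
$$\|v\|^2\le C(\|\tilde v\|^2+\|v_J\|^2)\le C(\|Gv\|^2+\|v_J\|^2). \tag{3}$$

Let $\Pi_Y$ be the orthogonal projector onto $Y$, and let $\Pi$ be the orthogonal projector onto $GY=\operatorname{span}\{g_i-p:i\in I\}$. Let $B=(B_1,\dots,B_m)$ be the pseudoinverse of $(G\Pi_Y)^T$. Since $B=B\Pi_Y$, we have
$$BG^T=\Pi,\qquad B\mathbf 1=0,\qquad B_j=0\ \ (j\in J),\qquad\|B\|\le1/\delta.$$
Define
$$\psi(d,\lambda)=(\mathrm{Id}-\Pi)d-\sum_{i\in I}B_i\ln\lambda_i,\qquad q_j=(\mathrm{Id}-\Pi)(g_j-p).$$

**Lemma 3.1.** *The iterates satisfy*
$$d_s-d^*=\frac{\psi(z_s)-\psi(z_{s+1})}{\gamma}-\sum_{j\in J}\lambda_{s,j}q_j-\zeta_s, \tag{4}$$
*where the $\zeta_s$ are martingale differences with $\|\zeta_s\|\le C$.*

*Proof.* The normalization in (2) cancels because $B\mathbf 1=0$. Therefore
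$$\gamma^{-1}\big(\psi(z_s)-\psi(z_{s+1})\big)=(\mathrm{Id}-\Pi)(d_s+H_s\lambda_s)+BH_s^Td_s=d_s+(\mathrm{Id}-\Pi)G\lambda_s+\zeta_s,$$
where $\zeta_s=(\mathrm{Id}-\Pi)(H_s-G)\lambda_s+B(H_s-G)^Td_s$. By the definition of $I$, $\Pi p=0$. Thus $(\mathrm{Id}-\Pi)g_i$ equals $p$ for $i\in I$ and $p+q_i$ for $i\in J$, which gives (4). ∎

Identity (4) has no Taylor remainder, which is the usual source of a bias of order $\gamma$. It remains to show that $\mathbb E\psi(z_s)$ stabilizes, and that the inactive weights vanish, at geometric rates. The difficulty is that $\psi$ is unbounded and the saddle point operator is not strongly monotone.

## 4 Convergences

Let $z^*=(d^*,\lambda^*)$ and
$$Z^\circ=\{(d,\lambda):\|d\|\le C_f,\ \lambda\in\Delta^m,\ \lambda_i>0\text{ for }i\in I\}.$$
This set is convex, contains $z_0$ and $z^*$, and is invariant under (2). All derivatives are taken within its affine hull.

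Put $\Gamma(\lambda)=\operatorname{diag}(\lambda)-\lambda\lambda^T$ and $b_H(z)=(-d-H\lambda,\ \Gamma(\lambda)H^Td)$. For $\gamma\le C_f^{-2}$, the denominator in (2) is at least $1/e$. Taylor's formula in $\gamma$ then gives, uniformly on $Z^\circ$,
$$\|T_H(z)-z-\gamma b_H(z)\|+\|DT_H(z)-\mathrm{Id}-\gamma Db_H(z)\|\le C\gamma^2. \tag{5}$$
The map $b_H$ and its first two derivatives are bounded by $C$, and $\mathbb Eb_H=b_G$.

With $\epsilon=1/(8C_f^2)$, we add the usual cross term for damped oscillations to the Bregman distance:
$$W(z)=\tfrac12\|d-d^*\|^2+\mathrm{KL}(\lambda^*\|\lambda)+\epsilon\langle d-d^*,G(\lambda-\lambda^*)\rangle.$$

**Lemma 4.1.** *For $\gamma\le c$, the following hold on $Z^\circ$.*

(a) *$W\ge\frac14\|d-d^*\|^2+\frac12\mathrm{KL}(\lambda^*\|\lambda)$, and $1/\lambda_i\le(e/\delta)e^{2W/\delta}$ for $i\in I$.*

(b) *$|W(T_Hz)-W(z)-\gamma DW(z)b_H(z)|\le C\gamma^2$, and $|DW(z)b_H(z)|\le C\|z-z^*\|$.*

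(c) *$DW(z)b_G(z)\le-c\|z-z^*\|^2$.*

*Moreover, $\sup_s\mathbb E\|\psi(z_s)\|^2\le C$.*

*Proof.* Write $a=d-d^*$ and $v=\lambda-\lambda^*$.

(a) The first claim follows from $\|Gv\|\le C_f\|v\|_1$ and Pinsker's inequality $\mathrm{KL}\ge\frac12\|v\|_1^2$. Next,
$$\mathrm{KL}(\lambda^*\|\lambda)\ge\sum_{i\in I}\lambda_i^*\Big(\ln\frac{\lambda_i^*}{\lambda_i}-1+\frac{\lambda_i}{\lambda_i^*}\Big),$$
and every summand is nonnegative. Hence $\ln(\lambda_i^*/\lambda_i)\le1+2W/\delta$.

(b) The increment of the KL term is exactly
$$\ln\sum_i\lambda_ie^{\gamma\langle h_i,d\rangle}-\gamma\langle\lambda^*,H^Td\rangle.$$
It differs from its linear part $\gamma\langle v,H^Td\rangle$ by at most $C\gamma^2$. The rest of $W$ is a quadratic form in $z-z^*$, to which (5) applies.

(c) By (1), $b_G(z)=(-a-Gv,\ \Gamma(\lambda)(G^Ta-\rho))$. Consequently
$$DW\,b_G=-\|a\|^2-\langle\lambda,\rho\rangle+\epsilon\big[-\langle a,Gv\rangle-\|Gv\|^2+\langle G^Ta,\Gamma(\lambda)(G^Ta-\rho)\rangle\big].$$
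The bilinear form of $\Gamma(\lambda)$ is covariance under $\lambda$. Since $\rho\ge0$ and $\|a\|\le2C_f$, the last inner product is at most $C_f^2\|a\|^2+4C_f^2\langle\lambda,\rho\rangle$. Young's inequality gives
$$DW\,b_G\le-\tfrac12\big(\|a\|^2+\langle\lambda,\rho\rangle+\epsilon\|Gv\|^2\big).$$
Now use $\langle\lambda,\rho\rangle\ge\delta\|v_J\|^2$ and (3).

For the last claim, note that $W\le C\|z-z^*\|$ when $\|z-z^*\|\le\delta/2$. Thus $W\ge1$ forces $\|z-z^*\|\ge c$. Applying (b) and (c) separately on $\{W\ge1\}$ and $\{W<1\}$, we obtain
$$\mathbb Ee^{W(T_Hz)}\le(1-c\gamma)e^{W(z)}+C\gamma.$$
Since $W(z_0)\le C$, this gives $\mathbb Ee^{W(z_s)}\le e^C$. Concavity of $(\ln t)^2$ on $[e,\infty)$ yields $\mathbb E(1+W(z_s))^2\le C$. Finally, $\|\psi\|\le C(1+W)$ by (a). ∎

Far from $z^*$, the iteration may expand perturbations. The next lemma shows that the decrease of $W$ compensates for this expansion. Write $\Phi_s=T_{H_{s-1}}\circ\dots\circ T_{H_0}$.

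**Lemma 4.2.** *There is $\kappa\in[2/\delta,C]$ such that, for $\gamma\le c$, every $z\in Z^\circ$ and every tangent vector $w$,*
$$\mathbb E\big[e^{\kappa W(\Phi_sz)}\|D\Phi_s(z)w\|\big]\le Ce^{-c\gamma s}e^{\kappa W(z)}\|w\|.$$

*Proof.* For $w=(a,v)$, the linear system $\dot w=Db_G(z^*)w$ reads
$$\dot a=-a-Gv,\qquad\dot v=\Gamma(\lambda^*)G^Ta-\operatorname{diag}(\rho)v+\lambda^*\langle\rho,v\rangle.$$
With $u=\sum_{j\in J}v_j(g_j-p)$, this is equivalent to
$$\dot a=-a-G\tilde v-u,\qquad\dot{\tilde v}=\Gamma(\lambda^*)G^Ta,\qquad\dot v_j=-\rho_jv_j\quad(j\in J).$$
Define the quadratic form
$$Q(w)=\|a\|^2+\sum_{i\in I}\frac{\tilde v_i^2}{\lambda_i^*}+2\epsilon\langle a,G\tilde v\rangle+\frac{9mC_f^2}{\delta}\|v_J\|^2.$$
Since $\|G\tilde v\|^2\le C_f^2\sum_{i\in I}\tilde v_i^2/\lambda_i^*$, we have $c\|w\|^2\le Q(w)\le C\|w\|^2$. Let $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ be the associated inner product and norm.

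Because $\tilde v$ sums to zero, $\sum_{i\in I}\tilde v_i\dot{\tilde v}_i/\lambda_i^*=\langle G\tilde v,a\rangle$. Hence
$$\begin{aligned}
\langle w,\dot w\rangle_Q&\le-\|a\|^2-\langle a,u\rangle+\epsilon\big[-\langle a+u,G\tilde v\rangle-\|G\tilde v\|^2+C_f^2\|a\|^2\big]-9mC_f^2\|v_J\|^2\\
&\le-\tfrac12\|a\|^2-\tfrac\epsilon2\|G\tilde v\|^2+2\|u\|^2-9mC_f^2\|v_J\|^2\\
&\le-c_1Q(w),
\end{aligned}$$
where the last step uses $\|u\|^2\le4mC_f^2\|v_J\|^2$ and Definition 3.1(a).

Now let $z\in Z^\circ$, $t=\|z-z^*\|$ and $\|w\|_Q=1$. For $\kappa\ge1$ and $\kappa\gamma\le c$, estimate (5) and Lemma 4.1(b) give
$$\begin{aligned}
\|DT_H(z)w\|_Q&\le1+\gamma\langle w,Db_H(z)w\rangle_Q+C\gamma^2,\\
e^{\kappa(W(T_Hz)-W(z))}&\le1+\kappa\gamma DW(z)b_H(z)+C\kappa^2\gamma^2.
\end{aligned}$$
Multiply these inequalities and take expectations. Lipschitz continuity of $Db_G$ and Lemma 4.1(c) give
$$\mathbb E\big[e^{\kappa(W(T_Hz)-W(z))}\|DT_H(z)w\|_Q\big]\le1+\gamma(-c_1+C_1t-\kappa c_2t^2)+C\kappa^2\gamma^2,$$
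with constants independent of $\kappa$.

Choose $\kappa=\max\{2/\delta,\ C_1^2/(2c_1c_2)\}$. The expression in parentheses is then at most $-c_1/2$ for every $t$. For $\gamma\le c$, the right side is therefore at most $1-c_1\gamma/4$. The chain rule and independence of the samples allow us to iterate this bound, which proves the lemma. ∎

**Theorem 4.1.** *There is a constant $A\ge1$, bounded by a fixed polynomial in $m$, $C_f$ and $1/\delta$, with the following property. If Assumption 3.1 holds, $G$ is $\delta$-regular and $0<\gamma\le1/A$, then*
$$\|\mathbb Ez_s-z^*\|\le e^{A-\gamma s/A}\qquad(s\ge0). \tag{6}$$
*Moreover, the MSMD direction satisfies*
$$\|\mathbb E\bar d-d^*\|\le e^{A-\gamma P/A},\qquad
\mathbb E\|\bar d-d^*\|^2\le\frac AN+\frac A{(\gamma N)^2}+e^{A-\gamma P/A}. \tag{7}$$

*Proof.* Let $\chi$ be either $\psi$ or the identity map. By Lemma 4.1(a), $\|D\chi\|\le Ce^{\kappa W}$. Suppose that $W\le C$ on the segment from $z_0$ to a point $z'\in Z^\circ$. Integrating Lemma 4.2 along this segment gives
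$$\mathbb E\|\chi(\Phi_sz')-\chi(\Phi_sz_0)\|\le e^{C-c\gamma s}\|z'-z_0\|. \tag{8}$$

We apply this twice. First take $z'=z^*$. Along the segment, the active weights are at least $\min\{\delta,1/m\}$, so $W\le C$. The inactive weights of $\Phi_sz^*$ are always zero. Thus
$$\mathbb E\sum_{j\in J}\lambda_{s,j}\le e^{C-c\gamma s}. \tag{9}$$

Next take $z'=T_{H'}z_0$, where $H'$ is an independent sample, and condition on $H'$. All weights along the segment are at least $e^{-2}/m$, and $\|z'-z_0\|\le C\gamma$. Because the step size is fixed, $\Phi_sz'$ has the same unconditional law as $z_{s+1}$. Hence
$$\|\mathbb E\chi(z_{s+1})-\mathbb E\chi(z_s)\|\le\gamma e^{C-c\gamma s}. \tag{10}$$

Take expectations in (4), and use (9) and (10) with $\chi=\psi$. This gives $\|\mathbb Ed_s-d^*\|\le e^{C-c\gamma s}$. Also, by (2),
$$G(\mathbb E\lambda_s-\lambda^*)=-(\mathbb Ed_s-d^*)-\gamma^{-1}\mathbb E(d_{s+1}-d_s).$$
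Together with (10), (9) and (3), this gives the same bound for $\|\mathbb E\lambda_s-\lambda^*\|$. We have proved (6), and averaging gives the first part of (7).

For the second part, sum (4):
$$\bar d-d^*=\frac{\psi(z_P)-\psi(z_{S+1})}{\gamma N}-\frac1N\sum_{s=P}^S\sum_{j\in J}\lambda_{s,j}q_j-\frac1N\sum_{s=P}^S\zeta_s.$$
The first term has second moment at most $C/(\gamma N)^2$ by Lemma 4.1. The second has norm at most $2C_f$, so by (9) its second moment is at most $e^{C-c\gamma P}$. The third has second moment at most $C/N$ by orthogonality of martingale differences. ∎

Substituting the step sizes gives the answer to our question.

**Corollary 4.1.** *Let Assumption 3.1 hold and let $G$ be $\delta$-regular.*

(a) *For the fixed step $\gamma=\theta/\sqrt S$ of [1], with $\theta>0$ and $S\ge(A\theta)^2$, the bias is at most $\exp(A-r\theta\sqrt S/A)$.*

(b) *For a constant step $\gamma\le1/A$, the bias is at most $\exp(A-r\gamma S/A)$.*

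*In both cases the mean squared error is $O(1/S)$.*

We next compare MSMD with all other estimators. Fix a matrix $G^\circ$ whose columns have norms less than $C_f$, and define
$$R_S(G^\circ,\eta)=\inf_{\hat d}\ \sup\ \|\mathbb E\hat d-d(\mathbb EH)\|.$$
The infimum is over $S$-sample estimators, which may depend on $G^\circ$ and $\eta$. The supremum is over laws satisfying Assumption 3.1 with $\|\mathbb EH-G^\circ\|\le\eta$.

**Theorem 4.2.** *Let $n\ge m$. The following hold as $S\to\infty$, with constants depending on $G^\circ$, $C_f$ and $\eta$.*

(a) *If $G^\circ$ is regular and $|I|\ge2$, then $R_S(G^\circ,\eta)=e^{-\Theta(S)}$ for every sufficiently small $\eta>0$. MSMD with a constant step attains a bound of this form.*

(b) *If $G^\circ$ is irregular, then $R_S(G^\circ,\eta)=\Omega(S^{-2})$ for every $\eta>0$.*

In the remaining case, $G^\circ$ is regular with $|I|=1$. There $d(G)$ is locally linear and has an unbiased estimator.

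*Proof.* The upper bound in (a) is Corollary 4.1(b), applied with a common $\delta$ near $G^\circ$.

For the lower bounds, let $G_t$, $t\in[-1,1]$, be an affinely parametrized segment sufficiently close to $G^\circ$. Let $H=G_{\pm1}$ with probabilities $(1\pm t)/2$. Then $\mathbb EH=G_t$, and $\pi(t)=-\mathbb E\hat d$ is a vector polynomial of degree at most $S$. Put
$$\beta=\max_{|t|\le1}\|\pi(t)-p(G_t)\|.$$
We use Bernstein's growth inequality [20, Chapter 4]: a polynomial $q$ of degree at most $k$ satisfies
$$\Big|q\Big(\frac{w+w^{-1}}2\Big)\Big|\le|w|^k\max_{[-1,1]}|q|\qquad(w\in\mathbb C,\ |w|\ge1). \tag{11}$$
If $p(G^\circ)=0$, the columns of $G^\circ$ are linearly dependent. Since $n\ge m$, there is then a unit vector $u_0$ orthogonal to all of them.

(a) Choose $j\in I$. Let $u=p$ if $p\ne0$, and $u=u_0$ otherwise. Set $G_t=G^\circ+t\tau ue_j^T$, with $\tau>0$ small enough that these matrices are regular with active set $I$.

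On $[-1,1]$, $p(G_t)$ is the least-norm point of the affine hull of the active columns. This point is a rational function of $t$. The function is bounded on the real line, because the affine hull always contains a fixed column $g_i$ with $i\in I\setminus\{j\}$.

It is also nonconstant. If $p\ne0$, then $p$ is not orthogonal to $g_j+t\tau p-p$ for $t\ne0$. If $p=0$, then $\langle p(G_t),u_0\rangle$ equals $t\tau$ times the positive weight of column $j$.

Some coordinate is therefore not a polynomial. Write it as $q_1/q_2$, where $q_2(t_0)=0\ne q_1(t_0)$ for some $t_0\in\mathbb C$, and let $\pi_\ell$ be the corresponding coordinate of $\pi$. The polynomial $q_1-q_2\pi_\ell$ has degree at most $S+O(1)$, is $O(\beta)$ on $[-1,1]$, and equals $q_1(t_0)$ at $t_0$. Now (11) gives $\beta\ge e^{-O(S)}$.

(b) Irregularity provides an optimal weight vector $\lambda$ and an index $j\in I$ with $\lambda_j=0$. Indeed, if an optimal vector is positive on $I$, then $Y\cap\ker G^\circ\neq\{0\}$, and we move along this space until a weight vanishes.

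If $p=0$, add a small nonzero multiple of $u_0$ to every column. The same $\lambda$ remains optimal, all indices remain active, and the least-norm point becomes nonzero. We may thus work with a matrix $G'$ arbitrarily close to $G^\circ$ for which $p\ne0$ and $\rho_j=\lambda_j=0$.

Set $G_t=G'+t\tau pe_j^T$ with $\tau>0$ small. For $t\ge0$, all slacks at $p$ are nonnegative, so $p(G_t)=p$. For $t<0$, consider the function $y\mapsto\langle g_j+t\tau p-y,y\rangle$. It is $3C_f$-Lipschitz on the ball of radius $C_f$, nonnegative at $p(G_t)$, and equal to $t\tau\|p\|^2$ at $p$. Hence
$$\|p(G_t)-p\|\ge|t|\tau\|p\|^2/(3C_f).$$

On $[0,1]$ we have $\|\pi-p\|\le\beta$. Apply (11) to each scalar projection of $\pi-p$, after mapping $[0,1]$ onto $[-1,1]$. Since $1+2/S^2\le\cosh(2/S)$, this gives $\|\pi(-S^{-2})-p\|\le e^2\beta$. Therefore
$$(1+e^2)\beta\ge\frac{\tau\|p\|^2}{3C_fS^2}.\qquad∎$$

For the outer iteration we also need an estimate at irregular Jacobians. The constant in [1, Theorem 4.1] contains the Bregman diameter, which is infinite for the entropy. We therefore give a direct proof, modeled on the classical perceptron argument.

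**Theorem 4.3.** *Under Assumption 3.1, for every $G$ and every $\gamma\in(0,1]$,*
$$\mathbb E\|\bar d-d^*\|^2\le\frac{C_0C_f^2}{(1-r)^2}\left(\frac{\ln 2m}{\gamma S}+\sqrt{\frac{\ln 2m}S}\right),$$
*where $C_0$ is an absolute constant.*

*Proof.* Since $\|\bar d-d^*\|\le2C_f$, we may assume $\gamma S\ge1$. Put
$$w_s=\sum_{t<s}d_t,\qquad M_s=\sum_{t<s}(H_t-G)^Td_t,\qquad u_s=\sum_{t<s}(p-H_t\lambda_t).$$
By (2), $u_s=w_s+sp+d_s/\gamma$. Also, $\lambda_s$ maximizes $\gamma\langle G^Tw_s+M_s,\lambda\rangle-\sum_i\lambda_i\ln\lambda_i$ over $\Delta^m$. Comparing with any optimal $\lambda^*$, and using $\langle p,G\lambda_s-p\rangle\ge0$, gives
$$\langle u_s,G\lambda_s-p\rangle\ge-\frac{\ln m+2C_f^2}\gamma-2\|M_s\|_\infty.$$
The Azuma–Hoeffding exponential moment bound gives $\mathbb E\|M_s\|_\infty\le C_f^2\sqrt{2s\ln2m}$. Expanding $\|u_{s+1}\|^2$ and summing, we obtain
$$\mathbb E\|u_s\|^2\le s\Big(\frac{2\ln m+4C_f^2}\gamma+4C_f^2\sqrt{2s\ln2m}+4C_f^2\Big).$$
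The result follows from $N(\bar d-d^*)=u_{S+1}-u_P-(d_{S+1}-d_P)/\gamma$. ∎

With this estimate, regularity is needed only at Pareto stationary points. There it says that $\nabla F$ has rank $m-1$ and that all optimal weights are positive.

**Assumption 4.1.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient. For some $\omega>0$, the set
$$X=\{x:f_i(x)\le f_i(x_0)+\omega\text{ for all }i\}$$
is compact, Assumption 3.1 holds on $X$ with a common $C_f$, and $\nabla F$ is regular at every Pareto stationary point of $X$.

From now on, constants may depend on the problem and on $r,\theta,\omega$, but not on $S,K,\alpha,\gamma$. Let $\nu$ be the first index with $x_\nu\notin X$.

**Theorem 4.4.** *Under Assumption 4.1, there are positive constants $\gamma_0,S_0,c,C$ such that the following holds. Let $S\ge S_0$, $\theta/\sqrt S\le\gamma\le\gamma_0$ and $\alpha\le1/(8L)$. Put $T=\alpha K$ and $\beta=e^{-c\gamma S}$. Then*
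$$\frac1K\,\mathbb E\sum_{k<\min\{K,\nu\}}\|d(x_k)\|^2\le C\Big(\frac1T+\beta+\frac\alpha S\Big), \tag{12}$$
*and for $0<t\le\omega$,*
$$\mathbb P\Big(\max_{k\le K,\ i\in[m]}\big(f_i(x_k)-f_i(x_0)\big)>t\Big)\le\frac Ct\Big(T\beta+\sqrt{\alpha(1+T/S)}\Big). \tag{13}$$

*Proof.* Regularity is locally uniform and $\|d(x)\|$ is continuous. By compactness, there are $\delta,\tau>0$ such that each $x\in X$ either has a $\delta$-regular Jacobian or satisfies $\|d(x)\|\ge\tau$.

Apply Theorem 4.1 in the first case. In the second, Theorem 4.3 makes the mean squared error at most $\min\{\tau^2,\tau^4/(4C_f^2)\}$ once $S_0$ is large. Using (1), in both cases we get
$$\langle\nabla f_i(x),\mathbb E\bar d\rangle\le-\tfrac12\|d(x)\|^2+\beta,\qquad
\mathbb E\|\bar d-d(x)\|^2\le\|d(x)\|^2+C/S. \tag{14}$$

Let $\mathbb E_k$ denote expectation given the past at outer step $k$, and put $\varepsilon_k=\bar d_k-d(x_k)$. For $k<\nu$, smoothness gives
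$$f_i(x_{k+1})-f_i(x_k)\le-\tfrac{3\alpha}8\|d(x_k)\|^2+\alpha\beta+L\alpha^2\|\varepsilon_k\|^2+\alpha\langle\nabla f_i(x_k),\varepsilon_k-\mathbb E_k\varepsilon_k\rangle. \tag{15}$$
Sum over $k<\min\{K,\nu\}$, take expectations, and use (14) and the lower bound on $f_i$. This proves (12).

Since $\beta\le C/S$, estimates (12) and (14) imply
$$V:=\alpha^2\,\mathbb E\sum_{k<\min\{K,\nu\}}\|\varepsilon_k\|^2\le C\alpha(1+T/S).$$
Drop the negative term in (15) and apply Doob's $L^2$ inequality to each of the $m$ stopped martingales. We obtain
$$\mathbb E\max_{k\le\min\{K,\nu\},\ i}\big(f_i(x_k)-f_i(x_0)\big)\le T\beta+LV+2C_f\sqrt{mV}.$$
The first increase exceeding $t\le\omega$ occurs no later than $\nu$. Markov's inequality now gives (13) when $\alpha(1+T/S)\le1$. Otherwise (13) is trivial for $C\ge\omega$. ∎

**Corollary 4.2.** *In the setting of Theorem 4.4, the following hold.*

(a) *Fix $\gamma$, and take $S=\lceil\ln K/(c\gamma)\rceil$ and $\alpha=K^{-1/2}$. As $K\to\infty$, the left side of (12) is $O(K^{-1/2})$ and $\mathbb P(\nu\le K)\to0$.*

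(b) *Let $x_0$ be Pareto optimal and fix $\eta>0$. If $T\le e^{c\gamma S/2}$ and $\alpha\le\min\{1/T,1/S\}$, then*
$$\mathbb P\Big(\max_{k\le K}\|F(x_k)-F(x_0)\|>\eta\Big)=O(S^{-1/2}).$$

*Proof.* For (a), substitute into (12), and into (13) with $t=\omega$. For (b), compactness and Pareto optimality provide $t\in(0,\omega]$ such that $F(x)\le F(x_0)+t\mathbf 1$ implies $\|F(x)-F(x_0)\|\le\eta$. Apply (13) with this $t$. ∎

Under Assumption 4.1, part (a) reduces the inner budget of [1] from order $K^2$ to order $\ln K$. The total number of samples is comparable to that of SMG with growing batches [9]; the gain over SMG is in the number of samples per outer step. Part (b) is consistent with the well-spread Pareto fronts reported in [1].

## 5 MOO Problems with Preferences

The preference variant of MSMD [1], based on [6], replaces $H_s\lambda_s$ in (2) by $H_s\lambda_s+\mu H_sw$, for a preference vector $w$ and $\mu\ge0$. Its target direction is $d(G')$, where $G'=G+\mu(Gw)\mathbf 1^T$.

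**Corollary 5.1.** *Suppose that Assumption 3.1 holds, $\|H_sw\|\le C_g$ almost surely, and $G'$ is $\delta$-regular. Then Theorem 4.1 and Corollary 4.1 hold for the preference variant, with $G'$ in place of $G$ and $C_f+\mu C_g$ in place of $C_f$.*

*Proof.* Put $H_s'=H_s+\mu(H_sw)\mathbf 1^T$. Then $H_s'\lambda=H_s\lambda+\mu H_sw$ on the simplex. The vectors $H_s'^Td$ and $H_s^Td$ differ by a multiple of $\mathbf 1$, which does not affect the weight update. Thus the variant is (2) with samples $H_s'$. Its projection radius in [1] is $(2C_f^2+2\mu^2C_g^2)^{1/2}\ge C_f+\mu C_g$, so the projection is again inactive. ∎

## 6 Examples

### 6.1 Comparison with mini-batching

On $\mathbb R^2$, let $f_{1,2}(x)=\frac12\|x\pm e_1\|^2$. Take the stochastic gradients $x\pm(1,\xi)$, where $\xi$ is a uniform random sign. The Pareto set is $[-1,1]\times\{0\}$. Assumption 4.1 holds for each initial point in its relative interior, with $\omega$ small.

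Let $\bar\xi$ be the mean of $S$ signs. For $x=(u,v)$ with $\|x\|\le1$, the SMG direction $\hat d$ is minus the component of $x$ orthogonal to $(1,\bar\xi)$. At $(u,0)$ its bias is $|u|\,\mathbb E[\bar\xi^2/(1+\bar\xi^2)]\ge|u|/(2S)$. Moreover,
$$\|x+\alpha\hat d\|^2=\|x\|^2-\alpha(2-\alpha)\|\hat d\|^2,\qquad
\mathbb E\|\hat d\|^2=\mathbb E\frac{(v-\bar\xi u)^2}{1+\bar\xi^2}\ge\frac{\|x\|^2}{2S}.$$
Hence $\mathbb E\|x_K\|^2\le e^{-T/(2S)}$ for $\|x_0\|\le1$ and every $\alpha\le1$. However small its step is, SMG contracts the Pareto set to its midpoint in time $O(S)$. With the same number of samples per step, MSMD retains an interior trade-off for time $e^{c\gamma S/2}$, by Corollary 4.2(b).

### 6.2 Varying inner step size

The second rule of [1] uses steps $\gamma_s$ of order $s^{-1/2}$ and returns $\bar d=\sum_{s=P}^S\gamma_sd_s/\sum_{s=P}^S\gamma_s$.

**Proposition 6.1.** *Let $n=1$ and $H_s=(\frac23+\xi_s,-\frac13+\xi_s)$, with independent uniform signs $\xi_s$. The mean is regular and $d^*=0$. For $\gamma_s=\theta/\sqrt{s+1}$ with $0<\theta\le1$,*
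$$\mathbb E\bar d=\frac{3+o(1)}{16\sqrt r\,S}.$$

*Proof.* Here $\lambda^*=(\frac13,\frac23)$. Put $y_s=\ln(2\lambda_{s,1}/\lambda_{s,2})$ and $v_s=(d_s,y_s)$. Then $y_{s+1}=y_s+\gamma_sd_s$, and
$$v_{s+1}=v_s+\gamma_s\mathcal Av_s-\gamma_s\big(\xi_s+R(y_s)\big)e_1,\qquad
\mathcal A=\begin{pmatrix}-1&-2/9\\1&0\end{pmatrix},$$
where $R(y)=\frac{e^y}{2+e^y}-\frac13-\frac29y$. Uniformly in $y$, we have $R(y)=O(y^2)$ and $R(y)=y^2/27+O(|y|^3)$.

We first bound fourth moments. In this example, $\|z-z^*\|^2$ is comparable to $\min\{W,1\}$, and $W\ge c(d^2+\min\{y^2,|y|\})$. Thus $U=e^W-1-W$ satisfies $\|v\|^4\le CU$. For small $\gamma$, Lemma 4.1(b, c) and Taylor's formula bound the expected one-step increment of $U$ by
$$\begin{aligned}
&(e^W-1)\big(-c\gamma\min\{W,1\}+C\gamma^2\big)+Ce^W\big(\gamma^2\min\{W,1\}+\gamma^4\big)\\
&\qquad\le-c\gamma U+C\gamma^2(\sqrt U+U)+C\gamma^4\le-\tfrac c2\gamma U+C\gamma^3.
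\end{aligned}$$
Since $\gamma_s^2-\gamma_{s+1}^2=O(\gamma_s^4)$, induction gives $\mathbb EU(z_s)=O(\gamma_s^2)$. Hence $\mathbb E\|v_s\|^4=O(\gamma_s^2)$.

We use the following elementary fact. If the eigenvalues of a linear map $\mathcal L$ have negative real parts and
$$a_{s+1}=a_s+\gamma_s\mathcal La_s+\gamma_s^2(f+o(1)),$$
then $a_s/\gamma_s\to-\mathcal L^{-1}f$. To see this, divide by $\gamma_{s+1}$, note that $\gamma_s/\gamma_{s+1}=1+O(\gamma_s^2)$, and use a norm in which $\|\mathrm{Id}+\gamma\mathcal L\|\le1-c\gamma$ for small $\gamma$.

By the moment bound, the fact applies to $\mathbb Ev_sv_s^T$ with $\mathcal L(M)=\mathcal AM+M\mathcal A^T$ and $f=e_1e_1^T$. It gives $\mathbb Ev_sv_s^T/\gamma_s\to\operatorname{diag}(\frac12,\frac94)$, and hence $\mathbb ER(y_s)/\gamma_s\to\frac1{12}$. Applying it next to $\mathbb Ev_s$, with $\mathcal L=\mathcal A$ and $f=-e_1/12$, gives $\mathbb Ey_s/\gamma_s\to-\frac38$. The claim follows from $\bar d=(y_{S+1}-y_P)/\sum_{s=P}^S\gamma_s$. ∎

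### 6.3 Euclidean weights and full averaging

Replace the weight update in (2) by the Euclidean projection of $\lambda_s+\gamma H_s^Td_s$ onto $\Delta^2$, with $\gamma\le1$. Let $n=1$, let $h_{s,1}=1$, and let $h_{s,2}$ be uniform on $\{\frac12,\frac72\}$. Then $G=(1,2)$ is regular and $d^*=-1$.

Since $H_s\lambda_s\ge\frac12$, we have $d_s\le-\frac14$ for $s\ge1/\gamma$. For these $s$, the event $h_{s,2}=\frac12$ forces $\lambda_{s+1,2}\ge\gamma/16$, so $\mathbb E\lambda_{s+1,2}\ge\gamma/32$. The recursion
$$\mathbb Ed_{s+1}+1=(1-\gamma)(\mathbb Ed_s+1)-\gamma\mathbb E\lambda_{s,2}$$
therefore gives $\limsup_{S\to\infty}\mathbb E\bar d\le d^*-\gamma/32$.

Finally, keep (2) but average from $P=0$. Take noiseless samples, $\gamma\le1/A$, and a regular $G$ with unequal active weights $\lambda_i^*\ne\lambda_j^*$. By (2) and (6), as $\gamma S\to\infty$,
$$\gamma(S+1)\langle g_i-g_j,\bar d-d^*\rangle=\ln\frac{\lambda_{S+1,i}}{\lambda_{S+1,j}}\longrightarrow\ln\frac{\lambda_i^*}{\lambda_j^*}\ne0.$$
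The bias is thus $\Omega(1/(\gamma S))$.

## 7 Conclusion

With a fixed inner step, MSMD removes the bias of the multi-gradient to all polynomial orders at regular Jacobians. With a small constant step its bias is exponentially small in the number of samples. For $n\ge m$, this happens near exactly those Jacobians where any estimator can achieve it.

Three limitations remain. Our proofs require bounded stochastic gradients, the constant in the exponent is not optimized, and Assumption 4.1 excludes Pareto stationary points at which an optimal weight vanishes. Theorem 4.2 rules out exponentially small bias near such points, but it does not determine how long the outer iteration stays near them.
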